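\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,parskip,a4wide}
\usepackage[T1]{fontenc}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\Ex{\mathbf{E}}
\def\Pb{\mathbf{P}}
\def\X{\mathscr{X}}
\def\F{\mathscr{F}}
\def\I{\mathbf{I}}
\def\J{\mathbf{J}}
\def\R{\mathbb{R}}
\def\dd{{\rm d}}
\def\vt{\vartheta}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Hidden Ergodic Markov Processes and Adaptive Filter without Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonlinear ergodic Markov process is observed in white Gaussian noise. The system depends analytically on an unknown parameter, which need not be identifiable. For the conditional expectation of a function of the hidden state the following alternative is proved. Either it has no consistent approximation, or one recurrent filter has mean square error $O(1/t)$ for every value of the parameter and attains the exact minimax lower bound outside a closed null set. For the signal itself the second case always holds, and the optimal error is $\sigma^2r/t$, where $\sigma$ is the noise level and $r$ is the generic rank of the Fisher information. The filter combines local solutions of moment equations, a One-step MLE-process and restarts of the filtering equation.
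\end{abstract}

\section{Introduction}

The object of this work is the partially observed system
\begin{equation}\label{X}
\dd X_t=h(\vt,Y_t)\,\dd t+\sigma\,\dd W_t,\qquad X_0=0,\quad t\ge0 .
\end{equation}
The hidden process $Y$ is a stationary homogeneous Markov process with c\`adl\`ag paths in a Polish space $E$. It is independent of the Wiener process $W$, which may be multidimensional. A typical example is the diffusion
\begin{equation}\label{Y}
\dd Y_t=a(\vt,Y_t)\,\dd t+b(Y_t)\,\dd V_t .
\end{equation}
The number $\sigma>0$ is known. The law of $Y$ and the function $h$ depend on an unknown parameter $\vt$ from an open set $\Theta\subset\R^d$.

For a vector function $g$ put $m(\vt,t)=\Ex_\vt\left(g(\vt,Y_t)\,|\,X_s,\,0\le s\le t\right)$. When $g=h$ we write $M(\vt,t)$. For known $\vt$ one has $m(\vt,t)=\Psi_t(g)/\Psi_t(1)$, where the measure $\Psi_t$ solves the Zakai equation \cite{BC09}
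\begin{equation}\label{Zakai}
\dd\Psi_t(\varphi)=\Psi_t(\mathcal A_\vt\varphi)\,\dd t+\sigma^{-2}\Psi_t(\varphi h)^\top\dd X_t,\qquad \Psi_0=\mu_\vt .
\end{equation}
Here $\mathcal A_\vt$ is the generator and $\mu_\vt$ the invariant law of $Y$. An {\it adaptive filter} is an approximation $\bar m_t$ of $m(\vt,t)$ which uses only the observations on $[0,t]$. Its risk $\Ex_\vt|\bar m_t-m(\vt,t)|^2$ is exactly the increase of the filtering error caused by not knowing $\vt$.

Kutoyants \cite{Kut23a} studied this problem for the scalar linear system with $h=fy$ and $\dd Y_t=-aY_t\,\dd t+b\,\dd V_t$. For a one-dimensional parameter he substituted a One-step MLE-process in the Kalman-Bucy equations, found the limit of the normalized risk and showed that it is optimal. Other linear models are treated in \cite{KZ21,Kut23b,Kut25}. The work \cite{Kut23a} suggests that the method extends to more general systems and names a consistent preliminary estimator as the obstacle. It also observes that such an estimator does not exist even in the linear model if $f,a,b$ are all unknown. Two questions arise. Is efficient adaptive filtering possible for nonlinear ergodic systems, where nothing is explicit? And does one have to learn $\vt$ in order to learn the filter?

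The literature on nonlinear ergodic systems is mainly about the parameter. Asymptotic normality of the MLE for finite or compact state spaces is proved in \cite{BRR98,DMR04,Chi09}, and consistency in wider classes in \cite{DMOH11,EN24}. Recent results on local asymptotic normality are \cite{GG26,Sw26}. A One-step MLE-process for the hidden telegraph signal is constructed in \cite{KhK18}, and on-line gradient ascent for hidden diffusions is studied in \cite{SP19}. These works do not give the optimal risk of an adaptive filter.

We answer both questions. Suppose that $Y$ is rapidly mixing and that the model is analytic in $\vt$ (conditions A1--A4 below). Then exactly one of two things happens.

\begin{itemize}
\item Two values of $\vt$ give the same law of $X$ but different $m(\vt,\cdot)$. Then no adaptive filter is consistent.
\item One recurrent filter $m^\star_t$ has risk $O(1/t)$ for {\it every} $\vt\in\Theta$. Outside a closed null set,
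\begin{equation}\label{main}
t\,\Ex_\vt|m^\star_t-m(\vt,t)|^2\longrightarrow\tr\left(\I(\vt)^+\J(\vt)\right),
\end{equation}
and this constant cannot be improved.
\end{itemize}

Here $\I^+$ is the Moore-Penrose inverse of the Fisher information, and $\J$ is the limit second moment of the derivative of $m(\vt,t)$ in $\vt$. For $g=h$ the second case always holds, and \eqref{main} becomes
\begin{equation}\label{rank}
t\,\Ex_\vt|M^\star_t-M(\vt,t)|^2\longrightarrow\sigma^2r,\qquad r=\max_{\vt\in\Theta}\rank\I(\vt).
\end{equation}
Thus each parameter visible in the law of the observations costs $\sigma^2/t$, whatever the dynamics, and the other parameters cost nothing. If $\vt$ is identifiable and $\I$ is nondegenerate, then analyticity is not needed and the exceptional set is empty. The precise statements are Proposition \ref{P3}, Theorems \ref{T2}--\ref{T4} and Corollary \ref{C1}.

Formula \eqref{rank} is a nonlinear filtering counterpart of Akaike's final prediction error \cite{Ak69}. Its time-integrated form is suggested by the relation between filtering error and relative entropy \cite{W10} together with \cite{CB90}. That argument gives neither the risk at a given time nor the case $g\ne h$. Generalized inverses in overparametrized models of constant rank are classical \cite{Sh86}. We assume nothing about the rank. For the different question of worst-case prediction over all finite hidden Markov models, the rate is $\log n/n$ \cite{HJW24}.

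We follow the program of \cite{Kut23a}, with a different first step and with restarts in the third.

{\it
\begin{enumerate}
\item On a relatively short interval, select an identifiable submodel which reproduces the empirical moments, and estimate its parameter.
\item Improve this estimator by a One-step MLE-process built from block likelihoods.
\item Substitute it in equation \eqref{Zakai}, restarted on windows of length of order $t^{1/3}$.
\item Compare the error with a lower bound valid for all filters.
\end{enumerate}
}

The restarts allow us to use stability of the filter under the true parameter only. We regard the solution of \eqref{Zakai} and the deterministic characteristics of the model as available, and do not discuss their numerical approximation.

\section{Auxiliary results}

{\bf Conditions and notation}

Extend $Y$, $W$ and the increments of $X$ to the whole time axis. Let $\X_{s,t}$ be generated by the increments of $X$ on $[s,t]$, and let $\F_{s,t}=\X_{s,t}\vee\sigma(Y_u,s\le u\le t)$. Dots and $\partial^\alpha$ denote derivatives in $\vt$, and $\|\cdot\|_p$ is the norm of $L^p(\Pb_\vt)$ with arbitrary finite $p\geq 1$.

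All bounds, assumed or proved, are uniform on compact subsets of $\Theta$. The symbol $\gamma(\cdot)$ stands for a bounded function which decreases faster than any power. This function and the constants $C,c>0$ may depend on $p$, $\alpha$ and the compact, and may change from line to line.

\begin{description}
\item[A1.] $\beta(t):=\sup_B\left|\Pb_\vt((Y_0,Y_t)\in B)-\mu_\vt\otimes\mu_\vt(B)\right|\le\gamma(t)$.
\item[A2.] With respect to a fixed stationary law $\mathbf Q$, the law of $(Y_u,s\le u\le t)$ has an a.s. positive density $\rho(\vt,Y_s)\exp A_{s,t}(\vt)$, where $A$ is an additive functional. Both $\rho$ and $A$ are $C^\infty$ in $\vt$, and $\|\partial^\alpha\rho(\vt,Y_0)/\rho(\vt,Y_0)\|_p+\|\partial^\alpha A_{0,t}(\vt)\|_p\le C$ for $|\alpha|\ge1$, $t\le1$.
\item[A3.] The functions $h,g$ are $C^\infty$ in $\vt$. For $|\alpha|\ge0$ the functions $\partial^\alpha h,\partial^\alpha g$ are bounded on compacts of $\Theta\times E$, and $\|\partial^\alpha h(\vt,Y_0)\|_p+\|\partial^\alpha g(\vt,Y_0)\|_p\le C$.
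\end{description}

These conditions are in force throughout. They are verified for diffusions in Proposition \ref{P4}. Condition A2 allows a parameter in the diffusion coefficient only if a change of the hidden variable moves it into the drift, $h$ and $g$. In the proofs and in the intermediate formulas we take $\sigma=1$, which amounts to dividing $X$ and $h$ by $\sigma$.

By the Markov property, the strong mixing coefficient of $\F_{-\infty,u}$ and $\F_{v,\infty}$ is at most $\beta(v-u)$. Hence \cite[Lemma 2.1]{McL75}, for $\F_{v,\infty}$-measurable $\xi$ and $p<p'$,
\begin{equation}\label{mix}
\|\Ex_\vt(\xi|\F_{-\infty,u})-\Ex_\vt\xi\|_p\le6\,\beta(v-u)^{1/p-1/p'}\|\xi\|_{p'} .
\end{equation}
If $u_{j+1}-u_j\ge1$ and the $\xi_j$ are centered and $\F_{u_j,u_{j+l}}$-measurable, then for $p\ge2$
\begin{equation}\label{sum}
\Bigl\|\sum_{j=1}^n\xi_j\Bigr\|_p\le C\,l\sqrt n\,\max_j\|\xi_j\|_{2p}.
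\end{equation}
Indeed, write $\xi_j=\sum_{i\ge0}[\Ex_\vt(\xi_j|\F_{-\infty,u_{j+l-i}})-\Ex_\vt(\xi_j|\F_{-\infty,u_{j+l-i-1}})]$, apply Burkholder's inequality for each $i$, and sum over $i$ using \eqref{mix}.

Events of probability at most $\gamma(t)$ are called {\it negligible}. As in \cite{EKY13}, we write $\xi_t\prec t^a$, or $\xi_t=O_\prec(t^a)$, if $\{|\xi_t|>t^{a+\eps}\}$ is negligible for each $\eps>0$. This holds if $\|\xi_t\|_p\le Ct^a$ for all $p$. Polynomially many uniform bounds of this kind can be added. If $\xi_t\prec t^a$ and $\|\xi_t\|_{2p}\le Ct$, then $\|\xi_t\|_p\le Ct^{a+\eps}$.

{\bf Filter and likelihood on a window}

Under $\Pb_*$ let $Y$ have the law $\mathbf Q$ and let $X$ be an independent Wiener process. Put
\begin{gather*}
\Lambda_{s,t}=A_{s,t}+\int_s^th(\vt,Y_u)^\top\dd X_u-\frac12\int_s^t|h(\vt,Y_u)|^2\dd u,\qquad
\mathcal L_{s,t}=\rho(\vt,Y_s)e^{\Lambda_{s,t}},\\
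L_{s,t}(\vt)=\Ex_*(\mathcal L_{s,t}|\X_{s,t}),\qquad
m_{s,t}(\vt)=\frac{\Ex_*(g(\vt,Y_t)\mathcal L_{s,t}|\X_{s,t})}{L_{s,t}(\vt)} .
\end{gather*}
These are the likelihood and the filter produced by \eqref{Zakai} started at time $s$ from $\mu_\vt$. In particular $m_{0,t}(\vt)=m(\vt,t)$. We write $M_{s,t}$ for $m_{s,t}$ when $g=h$, and set $\ell_{s,t}=\ln L_{s,t}$. The gradient of $\ell_{s,t}$ is the column vector $\Delta_{s,t}$, and $\dot m_{s,t}$ is a matrix with $d$ columns.

\begin{lemma}\label{L1}
The functions $\ell_{s,t}$ and $m_{s,t}$ have versions which are $C^\infty$ in $\vt$. We have $\Ex_\vt\Delta_{s,t}=0$, $-\Ex_\vt\ddot\ell_{s,t}=\Ex_\vt\Delta_{s,t}\Delta_{s,t}^\top$, and
\begin{gather}
\|\partial^\alpha\ell_{s,t}\|_p+\|\partial^\alpha m_{s,t}\|_p\le C(1+t-s)^{|\alpha|/2},\qquad|\alpha|\ge1,\label{crude}\\
\dot m_{s,t}=\Ex_\vt\bigl(\dot g(\vt,Y_t)|\X_{s,t}\bigr)+\Cov_\vt\Bigl(g(\vt,Y_t),\,\frac{\dot\rho}{\rho}(\vt,Y_s)+\dot\Lambda_{s,t}\Bigm|\X_{s,t}\Bigr),\label{dotm}\\
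\Delta_{s,t}=\int_s^t\dot M_{s,u}^\top\,[\dd X_u-M_{s,u}\dd u].\label{score}
\end{gather}
\end{lemma}

\begin{proof}
Fix a closed ball $B\subset\Theta$. By A3 the stochastic integral in $\Lambda$ can be taken with values in any Sobolev space $H^j(B)$, so $\mathcal L$ is smooth. By A2 and A3, $\Ex_*|\partial^\alpha\mathcal L|=\Ex_\vt|\partial^\alpha\mathcal L/\mathcal L|$ is bounded on $B$ for every $\alpha$. The Sobolev embedding gives $\Ex_*\sup_B|\partial^\alpha\mathcal L|<\infty$, and the same holds for $g\mathcal L$. We may therefore differentiate under $\Ex_*$, and under the integral over $Y$ for almost every $X$. This proves smoothness, the two identities and \eqref{dotm}. Also $L_{s,t}(\vt)>0$ for all $\vt$.

By additivity, $\|\partial^\alpha\Lambda_{s,t}\|_p\le C(1+t-s)$. The variables $\dot\Lambda$ are centered, so \eqref{sum} gives $\|\dot\Lambda_{s,t}\|_p\le C(1+t-s)^{1/2}$. Hence $\partial^\alpha\mathcal L/\mathcal L$ and $\partial^\alpha(g\mathcal L)/\mathcal L$ have norms at most $C(1+t-s)^{|\alpha|/2}$. The derivatives in \eqref{crude} are sums of products of conditional expectations of such variables, with orders adding up to $|\alpha|$. H\"older's inequality gives \eqref{crude}.

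For each $\vt$ we have $\ell_{s,t}=\int_s^tM_{s,u}^\top\dd X_u-\frac12\int_s^t|M_{s,u}|^2\dd u$ \cite[Chapter 7]{LS01}. By \eqref{crude},
\[
\Ex_*\int_BL_{s,t}(\vt)\int_s^t|\partial^\alpha M_{s,u}(\vt)|^2\dd u\,\dd\vt<\infty .
\]
Since $\min_BL_{s,t}>0$, this stochastic integral too can be taken in $H^j(B)$ and differentiated. This gives \eqref{score}.
\end{proof}

On short windows, the bounds \eqref{crude} pass to slightly wrong values of the parameter.

\begin{lemma}\label{L2}
Let $0\le v-u\le Ct^{1/3}$, $|\alpha|\ge1$, and let $F$ be $\partial^\alpha\ell_{u,v}$ or $\partial^\alpha m_{u,v}$. Then, under $\Pb_\vt$,
\[
\sup_{|\theta-\vt|\le t^{-1/3}}|F(\theta)|\prec t^{|\alpha|/6}.
\]
\end{lemma}

\begin{proof}
Let $B$ be this ball and let $p>d$. Put $Z(\theta)=(L_{u,v}(\theta)/L_{u,v}(\vt))^{1/p}$. The gradient of $Z$ is $Z\Delta_{u,v}/p$, and $\Ex_\vt Z(\theta)^p\xi=\Ex_\theta\xi$ for $\X_{u,v}$-measurable $\xi$. Morrey's inequality bounds the $p$-th power of the oscillation of a function $f$ on $B$ by $Ct^{-p/3}|B|^{-1}\int_B|\dot f|^p$. Apply it to $Z$ and to $ZF$, and use \eqref{crude} at each $\theta\in B$. We obtain
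\[
\Ex_\vt\sup_B|Z-1|^p\le Ct^{-p/6},\qquad\Ex_\vt\sup_B|ZF|^p\le Ct^{p|\alpha|/6}.
\]
Separating the event $\{\inf_BZ<1/2\}$, we get $\Pb_\vt(\sup_B|F|>t^{|\alpha|/6+\eps})\le Ct^{-p/6}+Ct^{-p\eps}$. Here $p$ is arbitrarily large.
\end{proof}

{\bf Forgetting}

We need a quantitative form of van Handel's theorem that an ergodic signal stays ergodic given nondegenerate observations \cite{vH09}. The proof combines the doubling of the conditioned process \cite{KV08,DFMP09} with the classical two-step construction of small sets \cite{Num84}.

\begin{lemma}\label{L3}
Let $s\le u\le v\le t$. If $F$ is $\F_{-\infty,u}\vee\X_{s,t}$-measurable and $G$ is $\F_{v,\infty}$-measurable, then
\[
\|\Cov_\vt(F,G|\X_{s,t})\|_p\le\gamma(v-u)\,\|F\|_{3p}\|G\|_{3p}.
\]
\end{lemma}

\begin{proof}
We omit $\vt$. Fix $T\ge1$ such that $\beta(T),\beta(2T)\le\beta_0=1/200$.

{\it Minorization.} Let $Z_1,Z_2$ be the increment paths of $X$ on $[0,T]$ and $[T,2T]$, and let $\lambda$ be the Wiener measure. Under $\tilde\Pb$ let $Y$ keep its law and let $X$ be an independent Wiener process. On $\F_{0,2T}$ both relative entropies of $\Pb$ and $\tilde\Pb$ equal $T\Ex|h(Y_0)|^2$. So the density $D=\dd\Pb/\dd\tilde\Pb$ on any sub-$\sigma$-algebra satisfies
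\begin{equation}\label{ent}
\Ex|\ln D|+\tilde\Ex|\ln D|\le C .
\end{equation}
In particular, events of small $\tilde\Pb$-probability have uniformly small $\Pb$-probability.

Let $D_1,D_2$ be these densities for $(Y_0,Z_1,Y_T)$ and $(Y_0,Z_1,Z_2,Y_{2T})$. Let $q_1,q_2$ be the densities with respect to $\mu\otimes\mu$ of the absolutely continuous parts of the laws of $(Y_0,Y_T)$ and $(Y_0,Y_{2T})$. Put $q_2=\infty$ on a null set which carries the singular part. By the definition of $\beta$,
\[
\mu\otimes\mu(q_1<1/2)\le2\beta_0,\qquad\Pb(q_2(Y_0,Y_{2T})>2)\le2\beta_0 .
\]
For $\eps>0$ and $q=q_1D_1$ define
\[
\mathbb A=\{(y,z):\mu(q(y,z,\cdot)<\eps)\le1/3\},\qquad
\mathbb B=\{(z,y):\mu(q(\cdot,z,y)<\eps)\le1/3\}.
\]
On $\mathbb A\times\mathbb B$ we have $\int q(y,z_1,y')q(y',z_2,y'')\mu(\dd y')\ge\eps^2/3$. By the Markov property, the law of $(Y_0,Z_1,Z_2,Y_{2T})$ dominates the product measure
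\begin{equation}\label{prod}
\tfrac{\eps^2}{3}\,(1_{\mathbb A}\,\mu\otimes\lambda)\otimes(1_{\mathbb B}\,\lambda\otimes\mu).
\end{equation}
The density of \eqref{prod} with respect to this law is $\chi=\eps^21_{\mathbb A}1_{\mathbb B}/(3q_2D_2)\le1$.

If $(y,z)\notin\mathbb A$, then either $\mu(q_1(y,\cdot)<1/2)>1/6$, or $\mu(q_1(y,\cdot)\ge1/2,\ D_1(y,z,\cdot)<2\eps)>1/6$. For $(y,z)=(Y_0,Z_1)$ the first event has probability at most $12\beta_0$. The second has $\tilde\Pb$-probability at most $12\,\tilde\Pb(D_1<2\eps)$. By \eqref{ent}, its $\Pb$-probability tends to zero uniformly as $\eps\to0$, and so does $\Pb(D_2>1/\eps)$. The set $\mathbb B$ is treated in the same way. Since $26\beta_0<1/4$, we can fix $\eps$ such that
\begin{equation}\label{good}
\Pb(\chi\ge\delta)\ge3/4,\qquad\delta=\eps^3/6 .
\end{equation}

{\it Two copies.} Place $n=[(v-u)/(2T)]$ consecutive intervals of length $2T$ in $[u,v]$, and let $\chi_j$ be the variable $\chi$ of the $j$-th interval. The measure \eqref{prod} is a product. Hence, under $\Pb$ weighted by $\chi_j$, the pair (path before this interval, $Z_1$) is independent of the pair ($Z_2$, path after it). The $\sigma$-algebra $\X_{s,t}$ is generated by a function of the first pair and a function of the second. So the pairs remain independent given $\X_{s,t}$.

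Take a second copy of the system, conditionally independent given $\X_{s,t}$, and mark it by primes. Then $2\Cov(F,G|\X_{s,t})=\Ex((F-F')(G-G')|\X_{s,t})$. Insert the identity
\[
1=\sum_{j=1}^n\chi_j\chi'_j\prod_{i<j}(1-\chi_i\chi'_i)+\Pi,\qquad\Pi=\prod_{j=1}^n(1-\chi_j\chi'_j).
\]
Under the conditional law weighted by $\chi_j\chi'_j$, the variables $G,G'$ have the same distribution and are independent of $(F,F',\chi_i,\chi'_i,\ i<j)$. Thus every term of the sum contributes zero, and
\[
2\Cov(F,G|\X_{s,t})=\Ex\bigl((F-F')(G-G')\,\Pi\,|\,\X_{s,t}\bigr).
\]
Each copy has the law $\Pb$. By \eqref{good} and \eqref{sum}, outside an event of probability $\gamma(n)$, in each copy at least $2n/3$ of the weights are $\ge\delta$. At least $n/3$ of these indices are common to both copies. Hence $\Ex\Pi^{3p}\le\Ex\Pi\le\gamma(n)+(1-\delta^2)^{n/3}$, and H\"older's inequality ends the proof.
\end{proof}

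\begin{lemma}\label{L4}
For $s'\le s\le u\le t$,
\begin{gather}
\|m_{s',t}-m_{s,t}\|_p+\|\dot m_{s',t}-\dot m_{s,t}\|_p\le\gamma(t-s),\label{forget}\\
\|(\Delta_{s',t}-\Delta_{s',u})-(\Delta_{s,t}-\Delta_{s,u})\|_p\le\gamma(u-s).\label{forgetD}
\end{gather}
\end{lemma}

\begin{proof}
Let $v\in[s,t]$, let $G$ be scalar and $\F_{v,t}$-measurable, and put $D=\Ex_\vt(G|\X_{s',t})-\Ex_\vt(G|\X_{s,t})$. The variable $F=|D|^{p-1}\operatorname{sgn}D$ is measurable with respect to $\X_{s',t}\subset\F_{-\infty,s}\vee\X_{s,t}$, and $\Ex_\vt|D|^p=\Ex_\vt\Cov_\vt(F,G|\X_{s,t})$. By Lemma \ref{L3},
\begin{equation}\label{smooth}
\|D\|_p\le\gamma(v-s)\|G\|_{3p}.
\end{equation}
With $v=t$ this proves \eqref{forget} for $m$.

For $\dot m$, suppose first that $t-s'\le2(t-s)$, and put $v=(s+t)/2$. In \eqref{dotm} split $\dot\Lambda_{s,t}=\dot\Lambda_{s,v}+\dot\Lambda_{v,t}$, and likewise for $s'$. By Lemma \ref{L3}, the covariances of $g(\vt,Y_t)$ with the terms before time $v$ have norms at most $\gamma(t-s)$. What remains is, for both $s$ and $s'$, the same polynomial in conditional expectations of $\F_{v,t}$-measurable variables whose norms grow polynomially. Now \eqref{smooth} applies. The general case follows by repeatedly doubling the window, with \eqref{crude} used for windows of length at most $1$.

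Finally, \eqref{forgetD} follows from \eqref{score} with $\dd X=h\,\dd t+\dd W$, from \eqref{forget} for $g=h$, and from Burkholder's inequality.
\end{proof}

{\bf Fisher information}

By \eqref{forget}, $\dot m_{s,0}$ and $\dot M_{s,0}$ are bounded in every $L^p$ and have limits $\dot m_\infty$ and $\dot M_\infty$ as $s\to-\infty$. Define
\begin{equation}\label{IJ}
\I(\vt)=\sigma^{-2}\,\Ex_\vt\dot M_\infty^\top\dot M_\infty,\qquad\J(\vt)=\Ex_\vt\dot m_\infty^\top\dot m_\infty .
\end{equation}
Let $\phi_1,\phi_2,\dots$ list the cosines and sines of all finite sums $\sum_lc_l^\top X_{s_l}$ with rational $c_l$ and rational $s_l\ge0$. Order them so that $\phi_i$ is $\X_{0,i}$-measurable. The {\it moments} $\Phi_i(\vt)=\Ex_\vt\phi_i$ are smooth and determine the law of $X$. For compact state spaces, a result close to item 2 below is in \cite{D05}.

\begin{lemma}\label{L5}
\begin{enumerate}
\item The matrices $\I,\J$ are continuous, $\Ex_\vt\Delta_{0,t}\Delta_{0,t}^\top=t\I(\vt)+O(1)$, and $\|\Delta_{0,t}-\Delta_{0,u}\|_p\le C\sqrt{t-u}$.
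\item $\I(\vt)v=0$ if and only if $\dot\Phi_i(\vt)v=0$ for all $i$.
\item For any $d\times d$ matrix $Q$,
\[
t^{-1/2}\dot m_{0,t}Q\Delta_{0,t}\Longrightarrow\dot m_\infty Q\zeta,\qquad
t^{-1}\Ex_\vt|\dot m_{0,t}Q\Delta_{0,t}|^2\longrightarrow\tr(Q\I Q^\top\J),
\]
where $\zeta\sim\mathcal N(0,\I(\vt))$ is independent of $\dot m_\infty$. The second convergence is locally uniform in $(\vt,Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The function $\Ex_*L_{0,t}\dot m_{0,t}^\top\dot m_{0,t}$ is locally Lipschitz by \eqref{crude}, and tends to $\J$ locally uniformly by \eqref{forget}. The same holds for $\I$. By \eqref{score}, $\Delta_{0,t}=\int_0^t\dot M_{0,u}^\top\dd\bar W_u$ with the innovation Wiener process $\bar W$. Together with \eqref{forget} this gives the other two claims.

2. Let $R$ be the average of $n$ consecutive integer shifts of $\phi_i$. Then $\dot\Phi_iv=\Cov_\vt(R,v^\top\Delta_{0,n+i})$, and the variance of $R$ is at most $C_i/n$ by \eqref{sum}. Letting $n\to\infty$ we get $|\dot\Phi_iv|^2\le C_i\,v^\top\I v$. Conversely, let all $\dot\Phi_iv$ vanish. Then $v^\top\Delta_{0,t}$ is orthogonal to the $\X_{0,t}$-measurable $\phi_i$, whose span is dense in $L^2(\X_{0,t})$. So $v^\top\Delta_{0,t}=0$ for all $t$, and $\I v=0$.

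3. The bracket of the martingale $\Delta_{0,t}$ is $\int_0^t\dot M_{0,u}^\top\dot M_{0,u}\dd u$. By \eqref{forget} and \eqref{mix}, the covariances of the integrand at times $u,u'$ are at most $\gamma(|u-u'|)$. So the bracket divided by $t$ tends to $\I$, and $t^{-1/2}\Delta_{0,t}\Rightarrow\zeta$. With errors $o(1)$ in every $L^p$ we can replace $\dot m_{0,t}$ by $\dot m_{t-\sqrt t,t}$, and $t^{-1/2}\Delta_{0,t}$ by $t^{-1/2}\Delta_{0,t-2\sqrt t}$. By \eqref{mix}, the joint characteristic function and the mixed moments of these two variables factorize in the limit.
\end{proof}

\section{Method of moments estimators}

Write $\vt\sim\vt'$ if the two values give the same law of $X$, that is, if all their moments coincide. The last condition is the following.

\begin{description}
\item[A4.] Either (a) $\Theta$ is connected and the functions $\Phi_i$ are real analytic, or (b) $\vt\sim\vt'$ implies $\vt=\vt'$, and $\I(\vt)$ is nondegenerate for all $\vt$.
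\end{description}

In case (a) the moment equations may have many solutions, and the dimension of the set of solutions may vary. We use local solutions. A {\it chart} with number $k$ consists of a vector $\Phi^{(k)}$ of $d_k\ge0$ moments, an open set $U_k\subset\R^{d_k}$, a closed cube $K_k\subset U_k$, and a smooth map $\iota_k:U_k\to\Theta$, analytic in case (a), such that
\[
\Phi^{(k)}(\iota_k(x))=x,\qquad x\in U_k .
\]
For $d_k=0$ a chart is a single point of $\Theta$.

The submodel $\vt=\iota_k(x)$, $x\in U_k$, satisfies A1--A3. Denote its matrices \eqref{IJ} by $\I_k(x),\J_k(x)$. By Lemma \ref{L5}.2, the matrix $\I_k(x)$ is nondegenerate and $d_k\le r$. The chart {\it covers} the set
\[
C_k=\{\vt\in\Theta:\ \vt\sim\iota_k(x)\ \text{for some }x\in K_k\}.
\]
For $\vt\in C_k$ necessarily $x=\Phi^{(k)}(\vt)$. Given a list of charts, call $\vt_0$ {\it regular} if
\begin{enumerate}
\item[(i)] $\vt_0$ is an interior point of some $C_k$;
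\item[(ii)] whenever $\vt_0\in C_k$, we have $\rank\dot\Phi^{(k)}(\vt_0)=d_k$, and $\vt\sim\iota_k(\Phi^{(k)}(\vt))$ for all $\vt$ near $\vt_0$.
\end{enumerate}

\begin{proposition}\label{P1}
Under A4 there is a countable list of charts with $\bigcup_kC_k=\Theta$ for which almost every point is regular. In case (b) every point is regular.
\end{proposition}

\begin{proof}
In case (b), Lemma \ref{L5}.2 gives near each point $d$ moments which form a coordinate system. Take the local inverses as $\iota_k$, and choose countably many charts such that the interiors of the sets $\iota_k(K_k)$ cover $\Theta$. Here $C_k=\iota_k(K_k)$, so (i) and (ii) hold everywhere.

In case (a) we show by induction on the dimension that every connected analytic submanifold $N\subset\Theta$ is covered by countably many charts. This is clear for a point. Let $\varrho$ be the maximal rank of the family of differentials of the $\Phi_i$ restricted to $N$.

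Near a point where this rank is attained, complete $\varrho$ moments $x$ to analytic coordinates $(x,y)$ on a box in $N$. By maximality, no $\Phi_i$ depends on $y$. So the chart $\iota(x)=(x,y_0)$ covers a neighborhood of this point in $N$. Countably many such neighborhoods cover all points of rank $\varrho$.

Some analytic form $\dd\Phi_{i_1}\wedge\dots\wedge\dd\Phi_{i_\varrho}$ is not identically zero on $N$, and it vanishes at all remaining points. Locally, these points are therefore zeros of an analytic function $f$ which vanishes on no open set. Each zero of $f$ has finite order, so it belongs to one of the hypersurfaces $\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}$. These have countably many components, and the induction hypothesis applies to each.

Take $N=\Theta$. Property (i) holds at all points of maximal rank, hence almost everywhere. Now fix $k$. The matrix $\dot\Phi^{(k)}$ has rank $d_k$ at the points $\iota_k(x)$, and so, by analyticity, almost everywhere. On the open set $\{\Phi^{(k)}(\vt)\in U_k\}$, the relation $\vt\sim\iota_k(\Phi^{(k)}(\vt))$ is a system of analytic equations. On each component of this set it holds either identically or on a null set. So (ii) fails for this $k$ only on a null set.
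\end{proof}

Fix such a list. It depends on the model only. For $i\le\log_2\tau$ let $R_{i,\tau}$ be the average of $\phi_i(X_{j+\cdot}-X_j)$ over the integers $j\in[\tau/2,\tau-\log_2\tau]$. We say that chart $k$ {\it fits} if its moments have numbers at most $\log_2\tau$ and
\[
\min_{x\in K_k}\ \sum_{i\le\log_2\tau}2^{-i}\,|R_{i,\tau}-\Phi_i(\iota_k(x))|\le\tau^{-1/3}.
\]
Let $\hat k_\tau$ be the smallest $k\le\tau$ which fits. In chart $k$ the method of moments estimator $\bar x_\tau$ is the vector of those $R_{i,\tau}$ which correspond to $\Phi^{(k)}$.

\begin{proposition}\label{P2}
Fix $k$ and $\vt_0$. Uniformly in $\vt$ from a neighborhood of $\vt_0$, we have $\bar x_\tau-\Phi^{(k)}(\vt)\prec\tau^{-1/2}$ as $\tau\to\infty$. Outside a negligible event, chart $k$ fits if $\vt\in C_k$, and does not fit if $\vt_0\notin C_k$.
\end{proposition}

\begin{proof}
By \eqref{sum}, $\|R_{i,\tau}-\Phi_i(\vt)\|_p\le Ci\tau^{-1/2}$. Hence $\sum_{i\le\log_2\tau}2^{-i}|R_{i,\tau}-\Phi_i(\vt)|\prec\tau^{-1/2}$, which gives the first two claims. If $\vt_0\notin C_k$, then by compactness of $K_k$ there is $l$ such that $\min_{K_k}\sum_{i\le l}2^{-i}|\Phi_i(\vt)-\Phi_i(\iota_k(x))|\ge c$ for all $\vt$ near $\vt_0$. This gives the third claim.
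\end{proof}

\section{One-step MLE-process}

Put $t_j=j^{3/2}$. For large $t$ define $n$ and $i$ by
\[
t_n\le t<t_{n+1},\qquad(i+1)!\le n<(i+2)! ,
\]
and set $\tau=t_{i!}$, $s=t_{n-1}$. Then $n\le t^{2/3}$, $t-s\asymp t^{1/3}$, $\tau/t\to0$ and $t/\tau\le C(\ln t)^3$. The learning time $\tau$ is thus renewed from time to time, and no horizon is needed.

Fix a chart $k$. In this section $\ell_{u,v}(x)$ means $\ell_{u,v}(\iota_k(x))$, and all derivatives are taken in $x$. Introduce
\[
G_n(x)=\frac1{s-\tau}\sum_{j=i!}^{n-2}\Delta_{t_j,t_{j+1}}(x),\qquad
H_n(x)=-\frac1{s-\tau}\sum_{j=i!}^{n-2}\ddot\ell_{t_j,t_{j+1}}(x),
\]
and the One-step MLE-process
\begin{equation}\label{one}
x^\star_n=\bar x_\tau+H_n(\bar x_\tau)^{-1}G_n(\bar x_\tau).
\end{equation}
This is Le Cam's one-step correction in the process form of \cite{Kut23a}, applied to a block likelihood of the kind used in \cite{Ry97}. It depends on the observations up to time $s$ only and needs no formula for the Fisher information. If $d_k=0$, there is nothing to estimate.

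\begin{theorem}\label{T1}
Let the true value be $\iota_k(x)$. Uniformly on compacts of $U_k$, the estimator $x^\star_n$ is defined and belongs to $U_k$ outside a negligible event, and
\begin{gather}
x^\star_n-x=\I_k(x)^{-1}G_n(x)+O_\prec(t^{-5/6}),\label{exp}\\
\|t\,G_n(x)-\Delta_{0,t}(x)\|_p=o(\sqrt t).\label{blocks}
\end{gather}
In particular $x^\star_n-x\prec t^{-1/2}$.
\end{theorem}

\begin{proof}
There are at most $t^{2/3}$ blocks, each of length at most $Ct^{1/3}$. By \eqref{crude} and \eqref{sum},
\[
G_n(x)\prec t^{-1/2},\qquad H_n(x)-\Ex H_n(x)\prec t^{-1/3}.
\]
By Lemmas \ref{L1} and \ref{L5}.1, $\Ex H_n(x)=\I_k(x)+O(n/t)=\I_k(x)+O(t^{-1/3})$. Lemma \ref{L2} with $|\alpha|=3$ gives
\[
\sup_{|x'-x|\le t^{-1/3}}|\dot H_n(x')|\prec t^{-1}\,t^{2/3}\,t^{1/2}=t^{1/6}.
\]
By Proposition \ref{P2}, $\bar x_\tau-x\prec t^{-1/2}$. So $H_n=\I_k(x)+O_\prec(t^{-1/3})$ uniformly on the segment between $x$ and $\bar x_\tau$. Therefore
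\begin{align*}
G_n(\bar x_\tau)&=G_n(x)-\I_k(x)(\bar x_\tau-x)+O_\prec(t^{-5/6}),\\
H_n(\bar x_\tau)^{-1}&=\I_k(x)^{-1}+O_\prec(t^{-1/3}).
\end{align*}
Substitution in \eqref{one} gives \eqref{exp}.

To prove \eqref{blocks}, put $\Delta'_j=\Delta_{t_{j-1},t_{j+1}}-\Delta_{t_{j-1},t_j}$. The variables $\Delta_{t_j,t_{j+1}}-\Delta'_j$ are centered and $\F_{t_{j-1},t_{j+1}}$-measurable. By \eqref{forgetD} they are bounded in every $L^p$, so their sum has norm at most $C\sqrt n$. Again by \eqref{forgetD}, $\|\Delta'_j-(\Delta_{0,t_{j+1}}-\Delta_{0,t_j})\|_p\le\gamma(t_j-t_{j-1})$, and these bounds are summable. With Lemma \ref{L5}.1 we get
\[
\|(s-\tau)G_n(x)-\Delta_{0,t}(x)\|_p\le C\bigl(\sqrt n+\sqrt\tau+\sqrt{t-s}\bigr)=o(\sqrt t).
\]
It remains to note that $(s-\tau)/t\to1$.
\end{proof}

\section{Adaptive filter}

The following condition says that the target is determined by the law of the observations.

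\begin{description}
\item[E.] If $\vt\sim\vt'$, then $m(\vt,t)=m(\vt',t)$ a.s. for every $t\ge0$.
\end{description}

\begin{proposition}\label{P3}
If E fails, then no adaptive filter satisfies $\Ex_\vt|\bar m_t-m(\vt,t)|^2\to0$ for all $\vt$. For $g=h$ condition E always holds.
\end{proposition}

\begin{proof}
Let $\vt\sim\vt'$ and $e(t)=\|m(\vt,t)-m(\vt',t)\|_2$. For $u\le t$, the conditional expectation of $m(\vt,t)-m(\vt',t)$ given $\X_{t-u,t}$ is $m_{t-u,t}(\vt)-m_{t-u,t}(\vt')$. By stationarity, $e$ is nondecreasing. If $e(u)>0$, then for every $t\ge u$ any filter has risk at least $e(u)^2/4$ at one of the two points.

For $g=h$, both $\int_0^tM(\vt,u)\dd u$ and $\int_0^tM(\vt',u)\dd u$ compensate $X$ in its own filtration. So $e=0$ almost everywhere, and by monotonicity everywhere.
\end{proof}

With $n,s,\tau$ as in Section 4 and $x^\star_n$ computed in chart $k$, put
\begin{equation}\label{filter}
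m^{(k)}_t=m_{s,t}\bigl(\iota_k(x^\star_n)\bigr),\qquad\qquad m^\star_t=m^{(\hat k_\tau)}_t .
\end{equation}
These values are replaced by $0$ if one of the ingredients is undefined or if their norm exceeds $t$.

The filter is recurrent, since the parameter in \eqref{filter} is known at the time $s$ when equation \eqref{Zakai} is restarted. At any moment at most four copies of \eqref{Zakai} are running. Two of them, with their first and second derivatives, update the sums in \eqref{one} for the current and the next value of $\tau$. The other two produce \eqref{filter} for the current and the next $n$. In addition one keeps $O(\ln t)$ empirical moments. The measure-valued filter behind \eqref{filter} is the same for all $g$.

\begin{theorem}\label{T2}
Let conditions A1--A4 and E hold.
\begin{enumerate}
\item For every $\vt\in\Theta$,
\[
\lim_{t\to\infty}t\,\Ex_\vt|m^\star_t-m(\vt,t)|^2=\tr\bigl(\I_k(x)^{-1}\J_k(x)\bigr)<\infty,
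\]
where $k$ is the first number with $\vt\in C_k$ and $x=\Phi^{(k)}(\vt)$.
\item There is an open set $\Theta^\circ\subset\Theta$ of full Lebesgue measure, independent of $g$, such that uniformly on its compact subsets
\[
t\,\Ex_\vt|m^\star_t-m(\vt,t)|^2\longrightarrow\tr\bigl(\I(\vt)^+\J(\vt)\bigr).
\]
On $\Theta^\circ$ the rank of $\I$ is locally constant, $\ker\I\subset\ker\J$, and
\[
\sqrt t\,\bigl(m^\star_t-m(\vt,t)\bigr)\Longrightarrow\dot m_\infty\,\eta,\qquad\eta\sim\mathcal N\bigl(0,\I(\vt)^+\bigr),
\]
with $\eta$ independent of $\dot m_\infty$ and with convergence of all moments. Under A4(b), $\Theta^\circ=\Theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it One chart.} Let the true value be $\iota_k(x)$ and use the notation of Section 4. By Lemma \ref{L2}, the second derivatives of $m_{s,t}$ are $O_\prec(t^{1/3})$ on the ball of radius $t^{-1/3}$ around $x$. By Lemma \ref{L4}, $\dot m_{s,t}(x)\prec1$. Taylor's formula and Theorem \ref{T1} give
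\[
m_{s,t}(x^\star_n)=m_{s,t}(x)+\dot m_{s,t}(x)\,\I_k(x)^{-1}G_n(x)+O_\prec(t^{-2/3}).
\]
So the replacement by $0$ occurs on a negligible event only, and the same expansion holds for $m^{(k)}_t$. Since $|m^{(k)}_t|\le t$, its remainder is $o(t^{-1/2})$ in every $L^p$. By \eqref{forget} and \eqref{blocks}, uniformly on compacts of $U_k$,
\begin{equation}\label{lin}
\Bigl\|m^{(k)}_t-m_{0,t}(x)-t^{-1}\dot m_{0,t}(x)\,\I_k(x)^{-1}\Delta_{0,t}(x)\Bigr\|_p=o(t^{-1/2}).
\end{equation}

{\it Item 1.} The observations have the same law under $\vt$ and $\iota_k(x)$, and $m(\vt,t)=m_{0,t}(x)$ by E. Proposition \ref{P2}, applied to the charts $1,\dots,k$, shows that $\{\hat k_\tau\ne k\}$ is negligible. All the filters are bounded by $t$, so \eqref{lin} holds with $m^\star_t$ in place of $m^{(k)}_t$. Apply Lemma \ref{L5}.3 to the submodel with $Q=\I_k(x)^{-1}$.

{\it Item 2.} Let $\vt_0$ be regular and interior to $C_{k_0}$. Put $\mathcal K=\{k\le k_0:\vt_0\in C_k\}$. Choose a closed ball $O\subset C_{k_0}$ around $\vt_0$ so small that the following holds for all $\vt\in O$.
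\begin{itemize}
\item The event $\{\hat k_\tau\notin\mathcal K\}$ is uniformly negligible (Proposition \ref{P2}).
\item For $k\in\mathcal K$ we have $x=\Phi^{(k)}(\vt)\in U_k$ and $\vt\sim\iota_k(x)$, and the matrix $D=\dot\Phi^{(k)}(\vt)$ has rank $d_k$.
\end{itemize}
For $k\in\mathcal K$ we then have $\ell_{0,t}(\vt)=\ell_{0,t}(x)$ and, by E, $m_{0,t}(\vt)=m_{0,t}(x)$. By continuity these equalities hold a.s. on the whole of $O$. Differentiating them we find
\[
\Delta_{0,t}(\vt)=D^\top\Delta_{0,t}(x),\quad\dot m_{0,t}(\vt)=\dot m_{0,t}(x)D,\quad\I=D^\top\I_kD,\quad\J=D^\top\J_kD .
\]
So $\ker\I=\ker D\subset\ker\J$, the rank of $\I$ on $O$ is $d_k$, and $D\,\I^+D^\top=\I_k^{-1}$. Consequently the main term of \eqref{lin} is the same for all $k\in\mathcal K$. The set $\mathcal K$ is finite, so uniformly on $O$
\begin{equation}\label{lin2}
\Bigl\|m^\star_t-m(\vt,t)-t^{-1}\dot m_{0,t}(\vt)\,\I(\vt)^+\Delta_{0,t}(\vt)\Bigr\|_p=o(t^{-1/2}).
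\end{equation}
The matrix $\I^+$ is continuous on $O$, and the normalized main term is bounded in every $L^p$. The limits now follow from Lemma \ref{L5}.3 with $Q=\I(\vt)^+$. Let $\Theta^\circ$ be the union of the interiors of the balls $O$, and use Proposition \ref{P1}.
\end{proof}

\begin{corollary}\label{C1}
Let A1--A4 hold, and let $M^\star_t$ be the filter \eqref{filter} for $g=h$. Then for every $\vt\in\Theta$
\[
\lim_{t\to\infty}t\,\Ex_\vt|M^\star_t-M(\vt,t)|^2\le\sigma^2r .
\]
On $\Theta^\circ$ there is equality, and the convergence is locally uniform.
\end{corollary}

\begin{proof}
Condition E holds by Proposition \ref{P3}. By \eqref{IJ}, $\J_k=\sigma^2\I_k$ and $\J=\sigma^2\I$. So the limits in Theorem \ref{T2} are $\sigma^2d_k\le\sigma^2r$ and $\sigma^2\rank\I(\vt)$. The rank equals $r$ almost everywhere and is locally constant on $\Theta^\circ$. Hence it equals $r$ on $\Theta^\circ$.
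\end{proof}

\begin{remark}
For $g=h$, the proof of item 1 uses only the law of $X$ and the first chart which covers it. So the lists of countably many models can be merged into one. This gives a single filter with risk $O(1/t)$ for every system in their union. In particular, the dimension of $Y$ or its number of states may be unknown.
\end{remark}

\begin{remark}
In A4(a) analyticity cannot be weakened to smoothness. Let $\Theta=(0,1)$ and $g=\vt$. Let $h=h(\vt)$ be smooth and strictly increasing, with $\dot h=0$ on a Cantor set. Condition E holds. Suppose that a filter has risk $O(1/t)$ for every $\vt$. Then one bound $C/t$, $t\ge t_0$, holds on an uncountable part of the Cantor set. This part contains pairs $\vt,\vt'$ at arbitrarily small distance $\eps$. At time $t=100\,C\eps^{-2}$ the filter distinguishes them with error probabilities at most $1/25$. This is impossible, because $\sqrt t\,|h(\vt)-h(\vt')|=O(\eps)$.
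\end{remark}

{\bf Hidden diffusion processes}

\begin{proposition}\label{P4}
Let $Y$ be the stationary solution of \eqref{Y} in $\R^n$. Suppose that $b$ is Lipschitz, $b$ and $b^{-1}$ are bounded, and $a$ is locally Lipschitz in $y$. Suppose also that for some $\kappa\ge1$ and every $\vt\in\Theta$:
\begin{enumerate}
\item in a complex neighborhood of $\vt$ the functions $a,h,g$ are holomorphic in the parameter, $|a|+|h|\le C(1+|y|^\kappa)$, and $|g|\le C(1+|y|)^C$;
\item $\langle a(\vt,y),y\rangle\le C-c|y|^{\kappa+1}$ for some scalar product, which may depend on $\vt$.
\end{enumerate}
Then A1--A3 hold and the moments $\Phi_i$ are analytic.
\end{proposition}

\begin{proof}
Fix $\vt$ and put $\Gamma(y)=\exp\{\eps(1+\langle y,y\rangle)^{(\kappa+1)/2}\}$. For small $\eps$,
\begin{equation}\label{lyap}
\mathcal A_\vt\Gamma^j\le(C-c|y|^{2\kappa})\,\Gamma^j,\qquad j=1,2 .
\end{equation}
Let $\mathcal B$ be the space of functions with the norm $\sup|f|/\Gamma$, and let $P$ be the transition operator for time $1$. By ellipticity, compact sets are small for $P$. With \eqref{lyap}, Harris' theorem \cite{HM11} shows that $P^j$ converges to $f\mapsto\mu_\vt(f)$ exponentially fast in the operator norm of $\mathcal B$.

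For complex $z$ near $\vt$ let $\mathcal E_z$ be the stochastic exponential of $\int_0^t\psi_z(Y_u)^\top\dd(V_u,W_u)$, where
\[
\psi_z=\bigl(b^{-1}[a(z,\cdot)-a(\vt,\cdot)],\ h(z,\cdot)-h(\vt,\cdot)\bigr),\qquad|\psi_z(y)|^2\le C|z-\vt|^2(1+|y|^{2\kappa}).
\]
The process $|\mathcal E_z|^2\exp(-\int_0^t|\psi_z|^2\dd u)$ is a positive local martingale. So, for $z$ close to $\vt$, the Cauchy-Schwarz inequality and \eqref{lyap} give
\[
\Ex_{\vt,y}\,\Gamma(Y_t)|\mathcal E_z|\le\Bigl(\Ex_{\vt,y}\,\Gamma(Y_t)^2e^{\int_0^t|\psi_z(Y_u)|^2\dd u}\Bigr)^{1/2}\le e^{Ct}\,\Gamma(y).
\]
Hence $P_zf(y)=\Ex_{\vt,y}f(Y_1)\mathcal E_z$ is a holomorphic family of bounded operators on $\mathcal B$. For real $z$ it is the transition operator with parameter $z$, by Girsanov's theorem. A simple isolated eigenvalue, its projection and the spectral gap persist under such a perturbation, and the projection is holomorphic \cite[Chapter VII]{Kato}. So mixing is exponential locally uniformly, and $\mu_z$ is analytic with values in the dual of $\mathcal B$. This gives A1, A3, and the analyticity of $\Phi_i(z)=\int\Ex_{\vt,y}(\phi_i\mathcal E_z)\,\mu_z(\dd y)$.

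For A2 take as $\mathbf Q$ the law of $Y$ for one value $\vt_*$, and as $A$ the Girsanov exponent. The derivatives of $A$ are stochastic and ordinary integrals of functions of polynomial growth, so they have all moments. The invariant laws are equivalent to the Lebesgue measure. Thus $\rho(\vt,\cdot)$ is positive and analytic with values in $L^1(\Gamma\mu_{\vt_*})$. Its Taylor series converge absolutely for almost every $y$ and define a smooth version.

It remains to bound $\partial^\alpha\rho/\rho$. Put $Nf=\sum_{j\ge0}(P^jf-\mu_\vt(f))$. Differentiating $\mu_\vt=\mu_\vt P$ we obtain, for $|\alpha|\ge1$,
\[
\partial^\alpha\mu_\vt(f)=\sum_{\alpha'<\alpha}\binom{\alpha}{\alpha'}\,\partial^{\alpha'}\mu_\vt\bigl((\partial^{\alpha-\alpha'}P)Nf\bigr).
\]
For $1<p'<p$, the operators $N$ and $\partial^{\alpha-\alpha'}P$ are bounded from $L^p(\mu_\vt)$ to $L^{p'}(\mu_\vt)$. For $N$ this follows from \eqref{mix}. For the derivatives of $P$ it follows from H\"older's inequality, since the derivatives of $\mathcal E_z$ at $z=\vt$ have all moments. By induction, $|\partial^\alpha\mu_\vt(f)|\le C\|f\|_{L^p(\mu_\vt)}$ for every $p>1$. By duality, $\partial^\alpha\rho/\rho$ has all moments.
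\end{proof}

In examples $r$ can be found without computing $\I$. By Lemma \ref{L5}.2 and the rank theorem, the equivalence class of a point of maximal rank has dimension $d-r$ near this point. Dividing characteristic functions shows that the law of $X$ determines the law of $\int_0^\cdot h(\vt,Y_u)\dd u$, and conversely. In the three examples below $X$ is scalar.

{\bf Linear system with all coefficients unknown}

Let $h=f^\top y$ and $\dd Y_t=-aY_t\,\dd t+b\,\dd V_t$ in $\R^n$, where $-a$ is stable and $\det b>0$. The parameter $\vt=(f,a,b)$ has dimension $2n^2+n$. Proposition \ref{P4} applies to the hidden process $b^{-1}Y$.

The covariance function of $f^\top Y$ solves a linear differential equation of order $n$. It is determined by $n$ coefficients and $n$ initial values, so $r\le2n$. Diagonal systems give the covariances $\sum c_ie^{-a_iu}$, so $r=2n$. The risk of $M^\star_t$ is therefore asymptotically $2n\sigma^2/t$.

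For $n=1$ this is the nonidentifiable case mentioned in \cite{Kut23a}. The signal $fY_t$ is filtered with risk $2\sigma^2/t$. For $g=y$ condition E fails, because $(f,a,b)\sim(f/2,a,2b)$. If only $a$ or only $b$ is unknown, the constant for $g=y$ is $\sigma^2/f^2$. The three-term limit risk of the adaptive filter of \cite{Kut23a} reduces to this value.

{\bf Double-well diffusion}

Let $\dd Y_t=(\theta_1Y_t-\theta_2Y_t^3)\,\dd t+\theta_3\,\dd V_t$ and $h=\theta_4y$, where $\theta_2,\theta_3,\theta_4>0$. Proposition \ref{P4} applies to $Y/\theta_3$ with $\kappa=3$. The equivalence classes are the curves on which $\theta_1$, $\theta_2/\theta_4^2$ and $\theta_3\theta_4$ are constant. So the risk is $3\sigma^2/t$.

{\bf Markov chain with $n$ states}

Let the positive transition intensities and the $n$ values of $h$ all be unknown. Conditions A1--A4(a) follow from the explicit likelihood of a finite chain. If the values of $h$ are distinct, equivalent parameters differ only by a permutation of the states. So $r=d=n^2$, and the risk is $n^2\sigma^2/t$.

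\section{Asymptotic efficiency}

Put $S^\star(\vt)^2=\tr(\I(\vt)^+\J(\vt))$ if $\ker\I(\vt)\subset\ker\J(\vt)$, and $S^\star(\vt)^2=\infty$ otherwise. The lower bound below requires neither A4 nor E.

\begin{theorem}\label{T3}
Let A1--A3 hold. For every $\vt_0\in\Theta$ and every adaptive filter $\bar m_t$,
\[
\lim_{\nu\to0}\ \liminf_{t\to\infty}\ \sup_{|\vt-\vt_0|\le\nu}t\,\Ex_\vt|\bar m_t-m(\vt,t)|^2\ge S^\star(\vt_0)^2 .
\]
\end{theorem}

\begin{proof}
We use the integration by parts behind the van Trees inequality \cite{GL95}, with a weight which depends on the observations. Let $\pi=\varphi^2$ be a probability density with $\varphi\in C_c^\infty(\Theta)$, and let $\mathbb E$ be the expectation when $\vt$ has density $\pi$. Put $e=\bar m_t-m(\vt,t)$. We may suppose that $\mathbb E|e|^2<\infty$.

For a fixed $d\times d$ matrix $Q$ define
\[
w(\vt)=\dot m_{t-t^{1/3},t}(\vt)\,Q,\qquad
\xi=\frac{\operatorname{div}(\pi L_{0,t}w)}{\pi L_{0,t}}=w\Delta_{0,t}+\operatorname{div}w+w\,\frac{\nabla\pi}{\pi},
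\]
where the divergence in $\vt$ is taken row by row. The filter $\bar m_t$ does not depend on $\vt$. So integration by parts for fixed $X$, followed by \eqref{forget}, gives
\[
\mathbb E\,e^\top\xi=\mathbb E\tr(\dot m_{0,t}^\top w)\longrightarrow\int\tr(\J Q)\,\pi\,\dd\vt .
\]
By \eqref{crude}, $\|\operatorname{div}w\|_2\le Ct^{1/3}$. Also $\int|\nabla\pi|^2/\pi\le4\int|\nabla\varphi|^2<\infty$. Hence, by \eqref{forget} and Lemma \ref{L5}.3,
\[
t^{-1}\mathbb E|\xi|^2\longrightarrow\int\tr(Q\I Q^\top\J)\,\pi\,\dd\vt .
\]
Since $t|e|^2\ge2e^\top\xi-|\xi|^2/t$, we obtain
\begin{equation}\label{bayes}
\liminf_{t\to\infty}t\,\mathbb E|e|^2\ge\int\bigl[2\tr(\J Q)-\tr(Q\I Q^\top\J)\bigr]\,\pi\,\dd\vt .
\end{equation}
Take $Q=\I(\vt_0)^++\lambda\Pi_0$, where $\Pi_0$ is the orthogonal projection on $\ker\I(\vt_0)$. The expression in brackets is continuous, and at $\vt_0$ it equals $\tr(\I^+\J)+2\lambda\tr(\Pi_0\J)$. Shrink the support of $\pi$ to $\vt_0$, and then let $\lambda\to\infty$.
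\end{proof}

Following \cite{Kut23a}, we call a filter {\it asymptotically efficient} at $\vt_0$ if it attains equality in Theorem \ref{T3} with $\lim$ in place of $\liminf$. The second claim below is the analogue for filters of Le Cam's theorem on superefficiency.

\begin{theorem}\label{T4}
Let A1--A4 and E hold. Then $m^\star_t$ is asymptotically efficient at every point of $\Theta^\circ$. Moreover, for any adaptive filter $\bar m_t$ and almost every $\vt\in\Theta$,
\[
\limsup_{t\to\infty}t\,\Ex_\vt|\bar m_t-m(\vt,t)|^2\ \ge\ S^\star(\vt)^2=\lim_{t\to\infty}t\,\Ex_\vt|m^\star_t-m(\vt,t)|^2 .
\]
\end{theorem}

\begin{proof}
On $\Theta^\circ$ the function $S^\star(\vt)^2$ is finite and continuous, and the convergence in Theorem \ref{T2} is locally uniform. This gives the first claim.

Suppose that the second claim fails. Then there are a closed ball $O\subset\Theta^\circ$ and numbers $\eps>0$, $t_0$ such that the set
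\[
B=\{\vt\in O:\ t\,\Ex_\vt|\bar m_t-m(\vt,t)|^2\le S^\star(\vt)^2-2\eps\ \text{ for all }t\ge t_0\}
\]
has positive measure. This set is closed by Fatou's lemma.

Let $\tilde m_t$ be the projection of $\bar m_t$ on the ball with center $m^\star_t$ and radius $R/\sqrt t$. If $m(\vt,t)$ lies in this ball, the projection does not increase the error. Otherwise $|\tilde m_t-m(\vt,t)|\le2|m^\star_t-m(\vt,t)|$. By \eqref{lin2} with $p=4$, the second case contributes at most $C/R^2$ to the normalized risk. Fix $R$ with $C/R^2\le\eps$. For large $t$ the normalized risk of $\tilde m_t$ is then at most $S^\star(\vt)^2-\eps$ on $B$, and is bounded on $O$.

Let $\vt_0$ be a density point of $B$, and let $\pi$ be a fixed density as in \eqref{bayes}, rescaled to concentrate at $\vt_0$. The mass of $\pi$ outside $B$ tends to zero. So for a sufficiently concentrated $\pi$,
\[
\limsup_{t\to\infty}t\,\mathbb E|\tilde m_t-m(\vt,t)|^2\le S^\star(\vt_0)^2-\eps/2 .
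\]
This contradicts \eqref{bayes} with $Q=\I(\vt_0)^+$.
\end{proof}

\begin{remark}
The exceptional set cannot be removed from item 2 of Theorem \ref{T2}. For $h=\vt^3$ and $g=\vt$ we have $\I(0)=0$ and $\J(0)=1$. By Theorem \ref{T3}, no filter has risk $O(1/t)$ uniformly near $\vt=0$, although $m^\star_t$ has this rate at each point.
\end{remark}

\end{document}
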